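# Polynomial-time reliability assessment of hybrid systems with many components by a particle method with memorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a hybrid system that fails when a physical variable crosses a threshold. The variable rises while a cut set of repairable components is down, and it may recover otherwise. The system is a piecewise deterministic Markov process (PDMP) with exponentially many modes. We give a particle method that needs no potential function and estimates the failure probability $p$ without bias and to any relative accuracy. Its cost is polynomial in the number of components and in $\log(1/p)$ when two parameters are bounded: the size of the cut sets, and a stiffness $\rho$ that compares the fastest repairs with the slowest relaxation. The failure rates are arbitrary. The proof rests on a localization inequality: up to a polynomial factor, the committor function depends on a bounded number of the failed components. The degree of the polynomial is linear in $\rho$, and we show that this is optimal under the randomized exponential time hypothesis. Without a bound on $\rho$, approximating $p$ is NP-hard.

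## 1 Introduction

A dam does not overflow at the instant its valves get stuck. It overflows if they remain stuck long enough for the water to reach a critical level. Systems of this kind are modeled by PDMPs [2]. Their failure probabilities are too small for naive Monte Carlo simulation. Their modes, exponentially many in the number of components, are too numerous for numerical methods such as [3].

Chraibi, Dutfoy, Galtier and Garnier [1] studied the interacting particle system (IPS) method [4] in this setting. They observed that the particles keep following the same preponderant trajectory, and they used the memorization method [5] to force them off it. The resulting IPS+M method has a smaller asymptotic variance than the IPS method. On their dam example it is still less accurate than Monte Carlo, and they leave open the search for better potential functions. Behind this lies a more basic question: can the failure probability of a large hybrid system be estimated at polynomial cost by any method?

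The available results do not answer it. Importance functions built from fault trees [6, 7] work well in experiments, but come with no complexity bound. Bounded relative error [8] and logarithmic efficiency [9] concern a fixed system whose rarity parameter tends to a limit. Polynomial approximation schemes exist for static quantities: the probability that a cut set is down [10, 11], and the stationary failure frequency [12]. These schemes treat failure as a union of simple events, one for each cut set. A physical variable destroys this structure, because many cut sets can take turns in driving it upward.

We answer the question for coherent systems of independent repairable subsystems, in which the physical variable responds to whether a cut set is down. This class contains the dam of [1], with any number of groups of valves, as well as models with a grace time or with thermal inertia. Let $S$ be the size of the system, $r$ the size of its cut sets and $\rho$ its stiffness. For ordinary two-state components, $\rho\le r\mu_{\max}/\mu_{\min}$, where $\mu_{\max}$ and $\mu_{\min}$ are the extreme repair rates. We prove three results.

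- A particle method reaches any relative accuracy at cost $S^{O(\rho+r)}$, times factors polynomial in the horizon and in $\log(1/p)$ (Theorem 1).
- Up to a factor $S^{O(\rho+r)}$, the committor function is determined by $O(\rho+r)$ of the failed components (Theorem 2).
- Already for $r=3$, no algorithm has an exponent $o(\rho)$, unless the randomized exponential time hypothesis fails (Theorem 3).

To our knowledge, Theorem 1 is the first polynomial approximation scheme for such systems.

The method combines known ideas. Propagating exactly and then pruning comes from Fearnhead and Clifford [13]. Resampling inside bins, and its martingale analysis, come from weighted ensemble sampling [14, 15]. Our rule for overlapping bins is a form of sensitivity sampling [16]. The main new ingredient is the localization inequality, which shows that polynomially many bins suffice.

Section 2 describes the model and Section 3 the method. Section 4 proves the localization inequality, from which Section 5 derives the variance bound. Section 6 proves the lower bound.

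## 2 A model of the system based on a PDMP with many components

### 2.1 The model

The state is $Z_t=(X_t,M_t)$. The mode $M_t=(M^1_t,\dots,M^{N_c}_t)$ consists of independent continuous-time Markov chains, called subsystems. Subsystem $i$ has degradation levels $0,\dots,s_i-1$, with $s_i\ge2$, and semigroup $P^i_t$. Level $0$ is nominal. We put $P_t=\bigotimes_iP^i_t$ and $S=\sum_is_i\ge 2N_c$.

The jump rates are $\lambda_{m\to m'}$, with total $\lambda(m)$, and $\Lambda=\max_m\lambda(m)$. Modes are ordered coordinatewise. For a set $J$ of subsystems, $m|_J$ is the mode equal to $m$ on $J$ and to $0$ elsewhere.

The structure of the system is a list of $K\geq 1$ *cut sets*. A cut set is a nonzero mode $c$ whose support $I(c)$ has at most $r$ elements, so $K\le S^r$. It is *active* in the mode $m$ if $m\ge c$. The system is in *outage* when some cut set is active.

The physical variable takes values in $[0,\infty)$ and obeys

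$$\frac{dX_t}{dt}=1\ \text{ during an outage},\qquad \frac{dX_t}{dt}=-F(X_t)\ \text{ otherwise},$$

the second motion being stopped at $0$. The recovery speed $F$ is continuous, nonnegative and nondecreasing. We also allow $F\equiv\infty$, which resets $X$ to $0$ as soon as an outage ends.

For $F\equiv0$ the variable is the cumulative downtime, as in the dam of [1]. For $F\equiv\infty$ it is the duration of the current outage. An equation with speed $F_1(x)>0$ in outage and $-F_0(x)\le0$ otherwise takes this form after a change of variable, provided $F_0/F_1$ is nondecreasing. Linear heating and cooling is an example.

The recovery flow $\psi_t$ is order preserving and 1-Lipschitz, and $\psi_t(x)\le x$. Arguing between consecutive jumps gives a comparison principle. If one mode path is in outage whenever a second one is, then their physical variables $X$ and $X'$ satisfy, for $\Delta\ge0$,

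$$X_0\ge X_0'-\Delta\quad\Longrightarrow\quad X_t\ge X'_t-\Delta\ \text{ for all }t. \tag{1}$$

### 2.2 Relaxation time and stiffness

We make two assumptions, each of which concerns one subsystem at a time.

**(A1)** Each $P_t^i$ maps nondecreasing functions to nondecreasing functions.

**(A2)** There are stationary laws $\pi^i$ and a time $\tau>0$ such that, for all $i,j,l$ and all $t\ge\tau$,

$$P^i_t(j,l)\ge(1-e^{-t/\tau})\pi^i(l),\qquad P^i_{2t}(j,l)\le\pi^i(l)+e^{-t/\tau}P^i_t(j,l).$$

Under (A1), paths started from ordered modes can be coupled so that they stay ordered. Indeed, uniformization at twice the largest jump rate gives a monotone transition matrix [17].

Let $\nu\le\Lambda$ be the largest rate at which an active cut set is deactivated, and define the *stiffness* $\rho$:

$$\nu=\max_c\ \max_{m\ge c}\sum_{m'\not\ge c}\lambda_{m\to m'},\qquad \rho=\nu\tau .$$

An active cut set stays active for a further time $\Delta$ with probability at least $e^{-\nu\Delta}$. We call this *holding* the cut set.

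Consider a two-state component with failure rate $\lambda_i$ and repair rate $\mu_i$. Let $\Pi$ be the matrix whose rows equal its stationary law. Then

$$P_t^i=(1-e^{-(\lambda_i+\mu_i)t})\Pi+e^{-(\lambda_i+\mu_i)t}I.$$

For a system of such components, (A1) and (A2) therefore hold with $\tau=1/\mu_{\min}$, and $\rho\le r\mu_{\max}/\mu_{\min}$.

Every birth and death chain satisfies (A1). So does a group in passive redundancy with failures on demand and repairs completed one at a time. In such a group the rate from level $j$ to the levels $\ge l>j$ is $\lambda\gamma^{l-j-1}$, where $\gamma$ is the probability of failure on demand, and this is nondecreasing in $j$. The next lemma shows that $\tau$ remains bounded however small $\lambda$ and $\gamma$ are.

**Lemma 1.** *Suppose a subsystem has at most $s$ levels and total jump rates at most $\bar\lambda$, and that each transition $j\to j-1$ has rate at least $\mu>0$. Then it satisfies (A2) with $\tau\le C/\mu$, where $C$ depends only on $s$ and $\bar\lambda/\mu$.*

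*Proof.* Rescale time so that $\bar\lambda=1$, and drop the index $i$. Constants below depend only on $s$ and $\mu$. Let $w(j,l)$ be the largest product of rates along a path from $j$ to $l$, with $w(j,j)=1$. The maximum is attained on a self-avoiding path, and $w(j,j')w(j',l)\le w(j,l)$. Writing $P_1=e^{-1}\sum_k(I+\mathcal L)^k/k!$, with $\mathcal L$ the generator, gives

$$w/(e\,s!)\le P_1\le e^sw.$$

By the Markov chain tree theorem [18], $\pi(l)$ is proportional to the total weight of the spanning trees directed toward $l$. Each of these trees contains a path from $0$ to $l$, and the tree of repairs directed toward $0$ has weight at least $\mu^s$. Hence $\pi(l)\le Cw(0,l)\le C\mu^{-s}w(j,l)$ for all $j$.

It follows that $P_1=(1-\beta)\Pi+\Gamma$ for a constant $\beta\in(0,1)$ and a nonnegative matrix $\Gamma$ with row sums $\beta$. Then $P_k=(1-\beta^k)\Pi+\Gamma^k$.

Decompose a walk of $k$ steps into a self-avoiding path of length $\ell<s$ and a closed walk at each vertex of that path. The closed walks of length $k'$ at a given vertex have total $\Gamma$-weight at most $\beta^{k'}$. There are $\binom k\ell$ ways to distribute the lengths. Since $\Gamma\le e^sw$, this gives $\Gamma^k\le Ck^s\beta^kP_1$.

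For $t\ge2$ and $k=\lceil t\rceil+1$ we obtain $P_t\ge(1-\beta^{\lfloor t\rfloor})\Pi$ and

$$P_{2t}=P_{2t-k}P_k\le\Pi+Ck^s\beta^kP_{2t-k+1}\le \Pi+Ce\,k^s\beta^kP_t .$$

The last step uses $2t-k+1\in(t-1,t]$ and $P_{t'}\ge e^{-t'}I$. Both inequalities in (A2) follow when $\tau$ is a large enough constant. ∎

### 2.3 Reliability assessment

The system starts from $X_0=0$ and a given mode $m_0$. We fix a threshold $a>0$ and a horizon $T>a$, and we want to estimate

$$p=\mathbb P(\zeta\le T),\qquad \zeta=\inf\{t:X_t\ge a\}.$$

Almost surely no jump occurs exactly at $\zeta$, so a cut set is active at that time.

We count cost in operations on real numbers. An arithmetic operation, an exponential, a logarithm, a uniform draw, and an evaluation of $\psi$ or of the time it takes to reach a given level each count as one operation. We do not study rounding errors.

## 3 The IPS+C method

### 3.1 The issue with the IPS+M method

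Better potential functions alone cannot make IPS+M efficient. Consider the dam with two valves, failure rate $\lambda$, and all other parameters fixed. An extension that avoids the preponderant trajectory contains one forced jump. If no valve is stuck, this jump sticks only one valve. If one is stuck, the jump is a repair with probability $1-O(\lambda)$. Later jumps in the extension are not forced.

With $N$ particles and $n$ steps, the method therefore returns $0$ with probability $1-O(nN\lambda)$, whatever the potentials are. Since $p$ is of order $\lambda^2$, it needs $nN\gtrsim p^{-1/2}$.

We make two changes. The generations are indexed by the jumps, so that memorization applies to every jump. The potentials are replaced by a family of overlapping *cells*, and we call the method IPS+C.

### 3.2 A Feynman–Kac model indexed by the jumps

A particle is a point $y=(t,x,m)$ of $\mathbb Y=[0,T]\times[0,a)\times\mathbb M$, where $\mathbb M$ is the set of modes. It records the time and the state at a jump. Its preponderant trajectory follows the flow $\phi_m(x,\cdot)$ of the mode $m$ for a duration $d(y)$. Here $d(y)=\min(T-t,a-x)$ if $m$ is an outage mode, and $d(y)=T-t$ otherwise.

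Put $b(y)=e^{-\lambda(m)(a-x)}$ if $m$ is an outage mode and $t+a-x\le T$, and $b(y)=0$ otherwise. This is the probability of failing by time $T$ with no further jump. The next jump is described by the sub-Markov kernel

$$Q(y,\cdot)=\sum_{m'}\int_0^{d(y)}\lambda_{m\to m'}\,e^{-\lambda(m)s}\,\delta_{(t+s,\ \phi_m(x,s),\ m')}\,ds .$$

The committor function $u(y)=\mathbb P_{x,m}(t+\zeta\le T)$ satisfies $u=b+Qu$. We have $p=u(y_0)$, where $y_0=(0,0,m_0)$.

### 3.3 The algorithm and its estimator

The user chooses an accuracy $\eta\in(0,1)$ and a probability level $q\in(0,1)$. Set

$$n=\lceil4\Lambda T+2\log(1/q)\rceil,\qquad \kappa=\frac{4n}{T-a},\qquad D=\lceil4\rho\rceil+r,$$

$$H=32KS^{4\rho},\qquad N=\lceil 8nH/\eta^2\rceil .$$

Cut $[0,T]\times[0,a)$ into boxes with a grid of mesh $1/\kappa$. A *cell* is the product of a box and a set $\{m:m\ge z\}$, where $z$ is a mode with at most $D$ nonzero coordinates. The cells cover $\mathbb Y$, and there are at most $(\kappa T+1)^2S^D$ of them.

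> **IPS+C algorithm.** Set $\gamma_0=\delta_{y_0}$. For $k=0,\dots,n-1$, perform two steps.
>
> **Propagation.** Form the measure $\xi_k=\gamma_kQ$.
>
> **Selection.** Assign each point to the cell of smallest $\xi_k$-mass that contains it, breaking ties in a fixed order. The points assigned to one cell form a *stratum*. For each stratum $A$ with $\xi_k(A)>0$, draw $N$ independent points from $\xi_k(\cdot\mid A)$, and give each the weight $\xi_k(A)/N$. Let $\gamma_{k+1}$ be the resulting weighted sample.
>
> **Estimator.** Continue each particle of $\gamma_n=\sum_jW_j\delta_{y_j}$ by an independent ordinary simulation up to time $T$. Return
> $$\hat p=\sum_{k<n}\gamma_k(b)+\sum_jW_j\,\mathbf 1\{\text{particle }j\text{ fails by time }T\}.$$

**Theorem 1.** *Under (A1) and (A2),*

$$\mathbb E\hat p=p,\qquad \operatorname{Var}\hat p\le\eta^2(p+q)^2 .$$

*The expected number of operations is at most an absolute constant times*

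$$\eta^{-2}\,n^5\Big(\frac{T}{T-a}\Big)^3S^{12\rho+3r+4}.$$

Any $q\le p$ gives a relative standard deviation of at most $2\eta$. Such a $q$ is easy to find, because holding a cut set gives

$$p\ge e^{-\nu a}\max_c\mathbb P(M_{T-a}\ge c).$$

Each probability on the right is a product over at most $r$ subsystems. The bound vanishes only if $p=0$. Otherwise its logarithm is polynomially bounded in $\Lambda T$ and in the length of the input.

For bounded $r$ and $\rho$, Theorem 1 is thus a fully polynomial randomized approximation scheme, with the horizon measured by $\Lambda T$ and $T/(T-a)$. This covers in particular all systems of two-state components with bounded cut sets and comparable repair rates.

### 3.4 Efficient selection using the memorization method

We prove the cost bound here. Cut each preponderant trajectory at the times when it changes box. The flow is monotone in time, so this gives $O(\kappa T)$ windows.

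A *piece* consists of a particle of weight $W$, a transition $m\to m'$, and a window $(s_1,s_2)$. Its mass is

$$W\,\frac{\lambda_{m\to m'}}{\lambda(m)}\big(e^{-\lambda(m)s_1}-e^{-\lambda(m)s_2}\big).$$

The measure $\xi_k$ is the sum of the pieces. Each piece lies inside at most $S^D$ cells and is disjoint from the others. One pass over the pieces gives the masses of the cells, and a second pass gives the strata.

To sample from a stratum, choose one of its pieces in proportion to its mass. Then draw the jump time in the window by inverting the truncated exponential law. This is the memorization step of [1, 5], restricted to one window and one transition. It involves no rejection.

A generation has at most $N(\kappa T+1)^2S^D$ particles, each with $O(S\kappa T)$ pieces. Each piece costs $O(S^{D+1})$ operations. The total is $O(nN(\kappa T)^3S^{2D+2})$, which also covers the expected cost of the final simulations. Substituting $K\le S^r$ and $D\le4\rho+r+1$ gives the bound in Theorem 1.

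## 4 The committor function depends on few components

In this section $g:[0,\infty]\to[0,1]$ is any nonincreasing function with $g(\infty)=0$, and

$$v(t,x,m)=\mathbb E_{x,m}\,g(t+\zeta),\qquad t\ge0,\quad 0\le x<a.$$

The choice $g=\mathbf 1_{[0,T]}$ gives the committor function. The function $v$ is nonincreasing in $t$. By (1) and the ordered coupling, it is nondecreasing in $x$ and in $m$.

### 4.1 Two consequences of holding a cut set

The first lemma says that a delay in the physical variable can be made up at the end of the trajectory.

**Lemma 2.** *If $x,x'\in[0,a)$, $\Delta\ge0$ and $x'\le x+\Delta$, then*

$$v(t+\Delta,x',m)\le e^{\nu\Delta}v(t,x,m).$$

*Proof.* Drive two variables $X$ and $X'$, started from $x$ and $x'$, by the same mode path. Let $\zeta$ and $\zeta'$ be their failure times. On $\{\zeta'<\infty\}$, (1) gives $X_{\zeta'}\ge a-\Delta$, and a cut set is active at time $\zeta'$. With conditional probability at least $e^{-\nu\Delta}$ it is held for a time $\Delta$, in which case $\zeta\le\zeta'+\Delta$. Hence $\mathbb Eg(t+\zeta)\ge e^{-\nu\Delta}\mathbb Eg(t+\Delta+\zeta')$. ∎

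The second lemma says that a cut set can be held without making the final mode less degraded. It is an instance of association in time [20].

**Lemma 3.** *If $m$ is an outage mode and $x+h<a$, then*

$$P_h\big[v(t+h,x+h,\cdot)\big](m)\le e^{\nu h}v(t,x,m).$$

*Proof.* Let $c\le m$ be a cut set, let $G=\{M_s\ge c\text{ for all }s\in[0,h]\}$, and let $f=v(t+h,x+h,\cdot)$. The Markov property gives $v(t,x,m)\ge\mathbb E[\mathbf 1_Gf(M_h)]$.

By (A1) and inversion of distribution functions, the skeleton $(M_{jh2^{-k}})_{j\le2^k}$ is a nondecreasing function of independent uniform variables. Harris' inequality [19] states that two bounded nondecreasing functions of independent variables are nonnegatively correlated. Apply it to $f(M_h)$ and to the indicator that the whole skeleton is $\ge c$. As $k\to\infty$ these indicators decrease to $\mathbf 1_G$. Therefore

$$\mathbb E[\mathbf 1_Gf(M_h)]\ge\mathbb P(G)\,P_hf(m)\ge e^{-\nu h}P_hf(m).\qquad∎$$

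### 4.2 The localization inequality

**Theorem 2.** *Under (A1) and (A2), for all $t,x,m$,*

$$\max_{|J|\le D}v(t,x,m|_J)\ \le\ v(t,x,m)\ \le\ 4KS^{4\rho}\max_{|J|\le D}v(t,x,m|_J).$$

The constant depends on neither the horizon, the threshold, the recovery speed nor the value of $v$.

The idea is to compare a period of length $2h$ with one of length $h$, where $h$ is of order $\tau\log S$. Shortening the period costs a factor $S^{O(\rho)}$, by Lemmas 2 and 3. In return, each subsystem that still remembers its initial level contributes a factor $S^{-2}$. The terms in which many subsystems remember can then be absorbed into the left-hand side.

*Proof.* The first inequality is monotonicity. For the second, put

$$R=\lceil4\rho\rceil,\qquad h=2\tau\log S\ge\tau,\qquad\varepsilon=e^{-h/\tau}=S^{-2}.$$

Then $e^{2\nu h}=S^{4\rho}$ and $N_c\varepsilon\le1/(2S)\le1/4$.

*Step 1: outage modes.* We show that if $m\ge c$ for a cut set $c$, then

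$$v(t,x,m)\le3S^{4\rho}\sum_{|J|\le R}\varepsilon^{|J|}\,v\big(t,x,m|_{J\cup I(c)}\big). \tag{2}$$

Suppose first that $x+2h\ge a$. We always have $\zeta\ge a-x$. Holding $c$ for a time $a-x$ then gives

$$v(t,x,m)\le g(t+a-x)\le e^{2\nu h}\,v(t,x,m|_{I(c)}),$$

so the term $J=\emptyset$ suffices.

Now suppose that $x+2h<a$, and let $f=v(t+h,x+h,\cdot)$. No failure can occur by time $2h$, and $X_{2h}\le x+2h$. The Markov property and Lemma 2 give

$$v(t,x,m)\le P_{2h}\big[v(t+2h,x+2h,\cdot)\big](m)\le e^{\nu h}P_{2h}f(m). \tag{3}$$

For each set $J$ of subsystems, define $m^J=m|_{J\cup I(c)}$ if $|J|\le R$, and $m^J=m$ otherwise. In both cases $m^J$ agrees with $m$ on $J$, and $m^J\ge c$. Apply the second inequality of (A2) in every coordinate and expand the product. Then apply the first inequality of (A2) outside $J$. This yields the inequality of measures

$$P_{2h}(m,\cdot)\le\sum_J\varepsilon^{|J|}\bigotimes_{i\in J}P^i_h(m_i,\cdot)\otimes\bigotimes_{i\notin J}\pi^i\le(1-\varepsilon)^{-N_c}\sum_J\varepsilon^{|J|}P_h(m^J,\cdot).$$

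Here $(1-\varepsilon)^{-N_c}\le4/3$. Insert this into (3), and apply Lemma 3 to each $m^J$:

$$v(t,x,m)\le\frac43S^{4\rho}\Big[\sum_{|J|\le R}\varepsilon^{|J|}v(t,x,m^J)+v(t,x,m)\sum_{|J|>R}\varepsilon^{|J|}\Big].$$

The last sum is at most $\sum_{j>R}(2S)^{-j}\le\frac43(2S)^{-R-1}$. Since $S^{4\rho}\le S^R$ and $S\ge2$, the coefficient of $v(t,x,m)$ on the right is at most $4/9$. Moving that term to the left proves (2).

*Step 2: arbitrary modes.* Let $\sigma_c$ be the first time at which $c$ is active. It depends only on the subsystems in $I(c)$. Before the first outage, $X$ follows $\psi$ and the system cannot fail. The strong Markov property at $\min_c\sigma_c$ gives

$$v(t,x,m)\le\sum_c\mathbb E\big[v(t+\sigma_c,\psi_{\sigma_c}(x),M_{\sigma_c});\ \sigma_c<\infty\big].$$

We apply (2) inside each expectation. It remains to check that, for every $J'\supset I(c)$,

$$\mathbb E\big[v(t+\sigma_c,\psi_{\sigma_c}(x),M_{\sigma_c}|_{J'});\ \sigma_c<\infty\big]\le v(t,x,m|_{J'}). \tag{4}$$

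Let $(X',M')$ start from $(x,m|_{J'})$, with the same paths as $M$ in the subsystems of $J'$ and independent paths elsewhere. Let $\zeta'$ be its failure time. Then $\sigma_c$ is a stopping time for $M'$. Moreover $M'_{\sigma_c}\ge M_{\sigma_c}|_{J'}$ and $X'_{\sigma_c}\ge\psi_{\sigma_c}(x)$.

On $\{\sigma_c<\zeta'\}$, the conditional expectation of $g(t+\zeta')$ at time $\sigma_c$ is $v(t+\sigma_c,X'_{\sigma_c},M'_{\sigma_c})$. This dominates the integrand in (4) by monotonicity. On $\{\zeta'\le\sigma_c\}$ we have $g(t+\zeta')\ge g(t+\sigma_c)$, which also dominates it. This proves (4).

Finally, $|J\cup I(c)|\le D$ when $|J|\le R$, and $\sum_J\varepsilon^{|J|}\le e^{1/4}\le4/3$. Summing over the $K$ cut sets gives the theorem. ∎

## 5 Convergence properties of the IPS+C estimator

### 5.1 Smoothing the horizon

The committor function can vary abruptly inside a box, for instance when just enough time remains to reach the threshold. We therefore analyze the algorithm with the majorant $v$ associated with

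$$g(t)=e^{-\kappa(t-T)^+}.$$

This function is used only in the proof. We have $u\le v$, and the Markov property at the first jump gives $Qv\le v$.

The number of jumps in $[0,2T]$ is dominated by a Poisson variable of mean $2\Lambda T$. Hence

$$\mathbb P(\text{at least }n\text{ jumps in }[0,2T])\le e^{2\Lambda T(e-1)-n}\le q^2. \tag{5}$$

**Lemma 4.** *We have $v(y_0)\le2(p+q)$.*

*Proof.* Fix $\theta\in[0,T]$ and put $\alpha=(T-a)/(T-a+\theta)$. Let $\tilde X$ start from $0$ and be driven by the accelerated path $\tilde M_t=M_{t/\alpha}$.

The function $Y_t=\alpha X_{t/\alpha}$ has slope $1$ during the outages of $\tilde M$. Outside them, as long as it is positive, its slope is $-F(Y_t/\alpha)\le-F(Y_t)$. Thus $\tilde X\ge Y$. For $F\equiv\infty$ the two functions are equal.

Consequently, if $\zeta\le T+\theta$, then $\tilde X$ reaches $\alpha a$ by the time

$$T_1=\alpha(T+\theta)=T-(1-\alpha)a.$$

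Let $E$ be the set of mode paths on $[0,T_1]$ that drive the physical variable to $\alpha a$. On paths with $j$ jumps, the law of $\tilde M$ on $[0,T_1]$ has density at most $\alpha^{-j}$ with respect to that of $M$. By (5),

$$\mathbb P(\zeta\le T+\theta)\le\alpha^{-n}\,\mathbb P(M\in E)+q^2 .$$

Holding a cut set for a time $(1-\alpha)a$ after the level $\alpha a$ is first reached gives $\mathbb P(M\in E)\le e^{\nu(1-\alpha)a}p$. Both $\log(1/\alpha)$ and $1-\alpha$ are at most $\theta/(T-a)$, and $\nu a\le n$. Therefore

$$\mathbb P(\zeta\le T+\theta)\le e^{\kappa\theta/2}p+q^2 .$$

Integrating, and using $\kappa T\ge4n\ge\log(1/q)$,

$$v(y_0)=\int_0^\infty\kappa e^{-\kappa\theta}\,\mathbb P(\zeta\le T+\theta)\,d\theta\le2p+q^2+e^{-\kappa T}\le2(p+q).\qquad∎$$

**Lemma 5.** *Every $y\in\mathbb Y$ belongs to a cell $B(y)$ such that $v(y)\le Hv(y')$ for all $y'\in B(y)$.*

*Proof.* Let $y=(t,x,m)$, and let $z=m|_J$ attain the maximum in Theorem 2. Take for $B(y)$ the cell defined by $z$ and the box containing $(t,x)$. Let $y'=(t',x',m')$ belong to it.

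We use in turn the inequality $g(t)\le e^2g(t+2/\kappa)$, monotonicity in time, Lemma 2, and monotonicity in the mode:

$$v(t,x,z)\le e^2v(t+2/\kappa,x,z)\le e^2v(t'+1/\kappa,x,z)\le e^{2+\nu/\kappa}v(t',x',z)\le8v(y').$$

The last step also uses $\nu/\kappa\le\Lambda T/(4n)\le1/16$. Theorem 2 now gives the constant $8\cdot4KS^{4\rho}=H$. ∎

The algorithm does not know which cell is $B(y)$. Choosing the lightest cell makes this knowledge unnecessary.

### 5.2 The martingale decomposition

*Proof of Theorem 1.* The cost was bounded in Section 3.4. Let $\mathcal F_k$ be generated by $\gamma_0,\dots,\gamma_k$.

If $y$ lies in the stratum $A$, then $A$ is contained in the lightest cell that contains $y$. By Lemma 5,

$$\xi_k(A)\,v(y)\le\xi_k(B(y))\,v(y)\le H\xi_k(v).$$

For any $f$ with $|f|\le v$, we thus have $\mathbb E[\gamma_{k+1}(f)\mid\mathcal F_k]=\xi_k(f)$ and

$$\operatorname{Var}(\gamma_{k+1}(f)\mid\mathcal F_k)\le\sum_A\frac{\xi_k(A)}N\int_Av^2\,d\xi_k\le\frac HN\xi_k(v)^2\le\frac HN\gamma_k(v)^2. \tag{6}$$

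Taking $f=v$ and using $\xi_k(v)\le\gamma_k(v)$, we get by induction

$$\mathbb E\,\gamma_k(v)^2\le(1+H/N)^kv(y_0)^2 .$$

Put $U_k=\sum_{j<k}\gamma_j(b)+\gamma_k(u)$. Since $u=b+Qu$, its increments are $U_{k+1}-U_k=\gamma_{k+1}(u)-\xi_k(u)$. So $(U_k)$ is a martingale with $U_0=p$. Applying (6) with $f=u$ and summing over $k$,

$$\operatorname{Var}U_n\le\big((1+H/N)^n-1\big)v(y_0)^2 .$$

Given $\mathcal F_n$, the estimator $\hat p$ has mean $U_n$ and variance at most $\sum_jW_j^2$. In particular it is unbiased.

Selection preserves the total mass and propagation does not increase it. Hence $W_j\le1/N$, and by (5),

$$\mathbb E\sum_jW_j^2\le\frac{\mathbb E\gamma_n(1)}N=\frac{Q^n1(y_0)}N\le\frac{q^2}N.$$

Combining these bounds with Lemma 4 and the choice of $N$,

$$\operatorname{Var}\hat p\le4\big(e^{\eta^2/8}-1\big)(p+q)^2+q^2/N\le\eta^2(p+q)^2.\qquad∎$$

### 5.3 Remarks on the scope of the method

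**Failure scenarios.** Suppose the particles store their trajectories. Let $\varphi$ be a functional of the trajectory stopped at $\zeta$, with $|\varphi|\le\mathbf 1\{\zeta\le T\}$. Weighting each failing trajectory by $\varphi$ gives an unbiased estimator of $\mathbb E\varphi$ with the same variance bound, because (6) only requires $|f|\le v$.

**Several physical variables.** Suppose the mode drives $d$ variables, each with its own cut sets, recovery speed and threshold below $T$. The system fails when any variable reaches its threshold. Define the parameters from the largest $r,\nu,K$ and $a$. For each variable, use cells that constrain only the time, that variable and the mode.

Let $v_l$ be the majorant of Section 5.1 for variable $l$, and put $v=\sum_lv_l$. Then $u\le v$, $Qv\le v$ and $v(y_0)\le2d(p+q)$. At each point, $v\le d\,v_l$ for some $l$, so Lemma 5 holds with $dH$ in place of $H$. Theorem 1 therefore holds with the cost multiplied by a polynomial in $d$. In particular, every cut set may have its own grace time.

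## 6 The exponent must grow linearly with the stiffness

The randomized exponential time hypothesis (rETH) asserts that there is $\epsilon>0$ such that no bounded-error randomized algorithm solves 3-SAT with $j$ variables in time $O(2^{\epsilon j})$.

In the Multicolored Clique problem, the $V$ vertices of a graph are divided into $k$ classes, with no edge inside a class. The question is whether the graph has a $k$-clique. This problem is NP-hard. Under rETH it has no bounded-error algorithm with running time $f(k)V^{o(k)}$, for any computable $f$. This follows from the deterministic reduction of [21]; see also [22, Section 14.4].

**Theorem 3.** *Fix any recovery speed $F$. Consider systems of two-state components with cut sets of size $3$, for which $\Lambda T$, $T/(T-a)$ and $\log(1/p)$ are bounded by a suitable fixed polynomial in $N_c$.*

1. *It is NP-hard to approximate $p$ within a factor $2$.*
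2. *Under rETH, no bounded-error randomized algorithm does so in time $f(\rho)N_c^{o(\rho)}$, for any computable $f$.*

*Both statements hold even if the stationary mean number of failed components is at most $1/2$.*

*Proof.* Take an instance of Multicolored Clique with $4\le k\le V$ and at least one edge. Put

$$L=\binom k2,\qquad\chi=\frac1{2k^2},\qquad\omega=\frac\chi{1+\chi},\qquad\mu=\frac1{16k},\qquad\delta=\Big(\frac\chi{8V}\Big)^2 .$$

*Step 1: the system.* Each vertex is a *slow* component, with failure rate $\delta$ and repair rate $\mu$. Each of the $L$ pairs of classes is a *fast* component, with failure rate $\omega$ and repair rate $1-\omega$. Each edge gives a cut set, made of its two endpoints and of the pair of their classes. All components work initially. We take $T=a+1$, with $a$ chosen in Step 5.

Here $\nu=1-\omega+2\mu$, and we may take $\tau=1/\mu$, so $8k\le\rho\le32k$. The stationary mean number of failed components is at most $L\omega+V\delta/\mu\le1/2$. In particular the stationary law satisfies $\pi(0)\ge1/2$.

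For a set $U$ of failed vertices, let $\ell(U)$ be the number of pairs of classes joined by an edge inside $U$. Given $U$, the system is in outage exactly when one of the corresponding $\ell(U)$ fast components is down.

*Step 2: the fast components.* Let $\mathcal L_\ell$ be the reversible generator of $\ell$ fast components, for $1\le\ell\le L$. For $\theta\in(0,\infty]$, let $\alpha_\ell(\theta)$ be the smallest eigenvalue of $-\mathcal L_\ell+\theta\mathbf 1_{\{0\}}$. The value $\theta=\infty$ means killing at $0$, and we write $\alpha_\ell=\alpha_\ell(\infty)$.

The return probability to $0$ at time $t$ is $(1-\omega+\omega e^{-t})^\ell$. So the spectral measure of $-\mathcal L_\ell$ at the state $0$ gives mass $w_j=\binom\ell j\omega^j(1-\omega)^{\ell-j}$ to each $j\in\{0,\dots,\ell\}$. The perturbation has rank one, and $\alpha_\ell(\theta)$ is the unique root in $(0,1)$ of

$$\sum_{j=0}^\ell\frac{w_j}{j-\alpha}=-\frac1\theta .$$

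On $(0,1)$ the left side has derivative at least $w_0\ge1/2$. Hence

$$\alpha_\ell(\theta)\ge\alpha_\ell-2/\theta. \tag{7}$$

For $\theta=\infty$ the equation reads $1/\alpha=\sum_{j\ge1}\binom\ell j\chi^j/(j-\alpha)$. This shows that $\alpha_\ell$ decreases with $\ell$. Multiplying by $1-\alpha$ gives

$$\frac1{\alpha_\ell}=1+\sum_{j\ge1}\binom\ell j\chi^j\,\frac{1-\alpha_\ell}{j-\alpha_\ell}.$$

The fractions on the right lie in $(0,1]$, are nonincreasing in $\alpha_\ell$, and equal $1$ for $j=1$. It follows that $1/\alpha_\ell\le(1+\chi)^\ell\le e^{1/4}$ and $1/\alpha_{\ell+1}\ge1/\alpha_\ell+\chi$. Therefore

$$\alpha_\ell-\alpha_{\ell+1}\ge\chi\,\alpha_\ell\alpha_{\ell+1}\ge\chi/2\qquad(1\le\ell<L). \tag{8}$$

Put $\mathcal E=k\mu+\alpha_L$, and note that $\mathcal E<2$.

*Step 3: a graph with a clique.* The $k$ vertices of a clique are all down throughout $[1,T]$ with probability at least $(\delta/2)^ke^{-k\mu a}$.

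Consider the $L$ fast components, killed at $0$. Start them from a state at which the positive principal eigenfunction is maximal. They then survive for a time $a$ with probability at least $e^{-\alpha_La}$. Started from $0$, they occupy that state at time $1$ with probability at least $(\omega/2)^L$.

When these events all occur, the system is in outage throughout $[1,T]$, and so it fails. Thus

$$p\ge(\delta/2)^k(\omega/2)^Le^{-\mathcal Ea}. \tag{9}$$

*Step 4: a graph without a clique.* We claim that

$$\mu|U|+\alpha_{\ell(U)}\ge\mathcal E+\chi/2\qquad\text{whenever }\ell(U)\ge1. \tag{10}$$

There are three cases.

- If $|U|>k$, use $\ell(U)\le L$ and $\mu\ge\chi/2$.
- If $|U|=k$, then $\ell(U)<L$, and (8) applies.
- If $|U|=j<k$, then $L-\ell(U)\ge\binom k2-\binom j2\ge(k-j)k/2$. By (8), the left side of (10) exceeds $\mathcal E$ by at least $(k-j)(k\chi/4-\mu)=(k-j)\mu\ge\chi/2$.

Let $\theta=16/\chi$, and let $\mathcal L$ be the generator of all the components. Consider the self-adjoint operator $\mathcal H=-\mathcal L+\theta\mathbf 1_{\{\text{no outage}\}}$ on $L^2(\pi)$. After conjugation by $\sqrt\pi$, each slow component contributes the matrix

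$$\begin{pmatrix}\delta&-\sqrt{\delta\mu}\\-\sqrt{\delta\mu}&\mu\end{pmatrix}\succeq\begin{pmatrix}0&0\\0&\mu\end{pmatrix}-\sqrt{\delta\mu}\,I,$$

and $V\sqrt{\delta\mu}\le\chi/8$.

So $\mathcal H+(\chi/8)I$ dominates an operator that is block diagonal in $U$. The smallest eigenvalue of the block $U$ is $\mu|U|+\alpha_{\ell(U)}(\theta)$ if $\ell(U)\ge1$, and it is at least $\theta$ otherwise. By (7) and (10), we obtain $\mathcal H\succeq(\mathcal E+\chi/4)I$.

Failure requires a total outage time of at least $a$. It therefore leaves at most one unit of time outside outages in $[0,T]$. By Markov's inequality, the Feynman–Kac formula and the Cauchy–Schwarz inequality,

$$p\le e^\theta\,(e^{-T\mathcal H}1)(0)\le e^\theta\,\pi(0)^{-1/2}e^{-(\mathcal E+\chi/4)T}\le2e^\theta e^{-(\mathcal E+\chi/4)a}. \tag{11}$$

*Step 5: the gap.* The ratio of the bound (9) to the bound (11) is at least

$$\exp\big(a/(8k^2)-O(k^2\log V)\big).$$

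Take $a=CV^5$, with $C$ a large absolute integer. The ratio is then at least $e^V$. The number $\alpha_L$ can be computed to precision $1/a$ by bisection. So an approximation of $p$ within a factor $2$ decides whether there is a clique.

Holding a single cut set shows that $\log(1/p)=O(a)$ in both cases. The quantities $\Lambda T$ and $T/(T-a)$ are also polynomial in $V$. Since $V\le N_c\le V^2$ and $\rho=\Theta(k)$, both statements follow. ∎

The cut sets of these instances are listed explicitly, so their static failure probability has a polynomial approximation scheme [10]. The hardness comes from the physical variable.

## 7 Conclusion

For the systems studied here with cut sets of bounded size, the cost of reliability assessment is governed by the stiffness. The IPS+C method has an exponent $O(\rho)$, and under rETH an exponent $o(\rho)$ is impossible. The rarity of the failure enters the cost only through $\log(1/p)$, and no potential function has to be designed.

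These are complexity results. The constants in our exponent are large, and we have not tested the method numerically. The proof also uses the independence of the subsystems and the fact that the physical variable responds only to the presence of an outage. It therefore covers the dam of [1] but not the heated room, where the temperature acts on the components through the thermostat and the failure rates. Whether a localization inequality survives such feedback remains open.

## References

[1] H. Chraibi, A. Dutfoy, T. Galtier, J. Garnier. Application of the interacting particle system method to piecewise deterministic Markov processes used in reliability. arXiv:1905.09044, 2019.

[2] M. H. A. Davis. *Markov Models and Optimization*. Chapman & Hall, 1993.

[3] E. de Souza e Silva, H. R. Gail. Calculating cumulative operational time distributions of repairable computer systems. *IEEE Trans. Comput.* 35, 1986.

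[4] P. Del Moral, J. Garnier. Genealogical particle analysis of rare events. *Ann. Appl. Probab.* 15, 2005.

[5] P. E. Labeau. Probabilistic dynamics: estimation of generalized unreliability through efficient Monte Carlo simulation. *Ann. Nucl. Energy* 23, 1996.

[6] G. Chennetier, H. Chraibi, A. Dutfoy, J. Garnier. Adaptive importance sampling based on fault tree analysis for piecewise deterministic Markov process. arXiv:2210.16185, 2022.

[7] C. E. Budde, M. Biagi, R. E. Monti, P. R. D'Argenio, M. Stoelinga. Rare event simulation for non-Markovian repairable fault trees. *TACAS*, 2020.

[8] P. Shahabuddin. Importance sampling for the simulation of highly reliable Markovian systems. *Management Sci.* 40, 1994.

[9] T. Dean, P. Dupuis. Splitting for rare event simulation: a large deviation approach to design and analysis. *Stochastic Process. Appl.* 119, 2009.

[10] R. M. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10, 1989.

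[11] D. R. Karger. A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem. *SIAM J. Comput.* 29, 1999.

[12] A. Heidarzadeh, A. Sprintson, C. Singh. A fast and accurate failure frequency approximation for $k$-terminal reliability systems. arXiv:1712.09666, 2017.

[13] P. Fearnhead, P. Clifford. On-line inference for hidden Markov models via particle filters. *J. R. Stat. Soc. B* 65, 2003.

[14] G. A. Huber, S. Kim. Weighted-ensemble Brownian dynamics simulations for protein association reactions. *Biophys. J.* 70, 1996.

[15] D. Aristoff. Analysis and optimization of weighted ensemble sampling. *ESAIM: M2AN* 52, 2018.

[16] M. Langberg, L. J. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.

[17] J. Keilson, A. Kester. Monotone matrices and monotone Markov processes. *Stochastic Process. Appl.* 5, 1977.

[18] V. Anantharam, P. Tsoucas. A proof of the Markov chain tree theorem. *Statist. Probab. Lett.* 8, 1989.

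[19] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[20] J. D. Esary, F. Proschan. A reliability bound for systems of maintained, interdependent components. *J. Amer. Statist. Assoc.* 65, 1970.

[21] J. Chen, X. Huang, I. A. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. System Sci.* 72, 2006.

[22] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
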